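# Universality of the Stochastic Complexity of Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The stochastic complexity of a Bayesian network with hidden nodes grows as $\lambda\log n-(m-1)\log\log n$, where $(\lambda,m)$ depends on the singularities of the set of true parameters. In order to correct BIC, one would like to know which singularities can appear. We prove that every polynomial singularity appears, and that it determines $m$, and $\lambda$ up to an added multiple of $1/2$. This already happens in the two-layered networks of Yamazaki and Watanabe, with three observable nodes and any number of independent hidden nodes. Nor is it confined to exceptional true distributions. Every singularity defined over the integers governs the Bayes factor between some binary network and one of its subnetworks, for almost all true parameters in an open set. Consequently, the learning coefficient of a pair of nested networks need not have a generic value, and the least generic penalty for the extra edges is NP-hard to approximate from the graphs.

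## 1 Introduction

Bayesian networks with hidden nodes are standard models for diagnosis and clustering, and their structure is often chosen by comparing marginal likelihoods. For a regular model with $d$ parameters, this comparison leads to the penalty $(d/2)\log n$ of BIC. A network with hidden nodes is not regular. Its penalty is $\lambda\log n-(m-1)\log\log n$, where the learning coefficient $\lambda$ and its multiplicity $m$ are invariants of a singularity [1].

A small example shows where the singularities come from. Let $z,z'$ be binary children of a hidden node $h$, with conditional means $u(h),u'(h)$. They are independent exactly when
$$\operatorname{cov}(u(h),u'(h))=0.$$
If $h$ is binary with $P(h=1)=a$, the left side is $a(1-a)(u(1)-u(0))(u'(1)-u'(0))$, and its zero set is a union of hyperplanes. If $h$ has four states, the left side is an inner product in three dimensions, and the equation says that a point of the projective plane lies on a line.

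Yamazaki and Watanabe [2] bounded $\lambda$ from above for two-layered networks with independent hidden nodes, as a step toward a better information criterion. Exact values were obtained by Rusakov and Geiger for binary naive Bayes networks with two classes [3], by Zwiernik for binary latent trees [4], and by Lin for a network with two ternary observable nodes [5]. All these values are multiples of $1/4$. Drton and Plummer [6] built a criterion that needs only the *generic* values of $(\lambda,m)$, those taken at almost every distribution of each submodel. There is also a recent exact algorithm for models with two parameters [7]. These results leave open whether the singularities of Bayesian networks form a restricted class, for which a general table of penalties could be written down.

In this paper, we show that they do not. Theorem 1 realizes every polynomial singularity in the networks of [2]. Theorem 2 realizes every singularity over the integers at generic true distributions, by writing its equations into the graph.

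Results of this kind originate with Mnëv [8], and with Vakil's "Murphy's law" for singularity types [9]. The closest earlier results that we know are Shitov's universality theorems for nonnegative matrix factorization and tensor rank [10] (see also [11]), and Boege's encoding of polynomial equations by Gaussian conditional independence [12]. They concern solution sets and their existence. A learning coefficient depends also on how fast the Kullback information vanishes, and it is decided by the worst point of the whole parameter space, boundary included. We therefore have to produce the required singularity and prove that it dominates all others.

## 2 Bayesian Learning and Algebraic Geometry

This section fixes the notation and collects three facts about volumes. We write $A\lesssim B$ if $A\le CB$ for a constant $C$, and $A\asymp B$ if also $B\lesssim A$. The norm $|\cdot|$ is Euclidean.

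### 2.1 Bayesian Learning and Stochastic Complexity

Let $p(x|w)$ be a distribution on a finite set, depending polynomially on a parameter $w$ in a compact polytope $W$. Let $\varphi$ be the prior density, and let $X_1,\dots,X_n$ be independent samples from a strictly positive distribution $q=p(\cdot|w^*)$. We call $w$ a *true parameter* if $p(\cdot|w)=q$. The average stochastic complexity is
$$F(n)=-E\left[\log\int_W e^{-nH_n(w)}\varphi(w)\,dw\right],\qquad H_n(w)=\frac1n\sum_{i=1}^n\log\frac{q(X_i)}{p(X_i|w)}.$$
The difference of $F(n)$ between two models is the expected log Bayes factor. Throughout, $\varphi$ is any density with $0<\inf\varphi\le\sup\varphi<\infty$, for example the uniform one.

### 2.2 Stochastic Complexity and Algebraic Geometry

By resolution of singularities, the volume of $\{|g|\le\epsilon\}$, for a polynomial map $g$ on a polytope or a ball, either vanishes for small $\epsilon$ or is comparable to a power of $\epsilon$ times a power of $\log(1/\epsilon)$ [1, 5]. In particular,
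$$V(\epsilon):=\operatorname{vol}\{w\in W:|p(\cdot|w)-q|\le\epsilon\}\asymp\epsilon^{2\lambda}\left(\log\tfrac1\epsilon\right)^{m-1}.\tag{1}$$
The same numbers appear in Watanabe's expansion [1],
$$F(n)=\lambda\log n-(m-1)\log\log n+O(1).\tag{2}$$
In our setting, (2) follows directly from (1). Jensen's inequality gives the upper bound, because the Kullback information is comparable to $|p-q|^2$ near the true parameters. For the lower bound, let $\hat q$ be the empirical distribution. Pinsker's inequality gives $H_n\ge|p-q|^2/4-2\,\mathrm{KL}(\hat q\|q)$, and $E[n\,\mathrm{KL}(\hat q\|q)]$ is bounded.

Let $f=(f_1,\dots,f_k):\mathbb R^\ell\to\mathbb R^k$ be a nonzero polynomial map with $f(0)=0$. There are $\lambda_f\le\ell/2$, $m_f\ge1$ and $\rho_f>0$ such that, for each $0<\rho\le\rho_f$,
$$\operatorname{vol}\{\xi:|\xi|\le\rho,\ |f(\xi)|\le\epsilon\}\asymp V_f(\epsilon):=\epsilon^{2\lambda_f}\left(\log\tfrac1\epsilon\right)^{m_f-1}.$$
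The numbers $\lambda_f$ and $m_f$ are the real log canonical threshold of $|f|^2$ at the origin and its multiplicity.

We say that an analytic map $g$ has *type* $(f,s)$ at $w_0$ if there are analytic functions $\xi=(\xi_1,\dots,\xi_\ell)$ and $y=(y_1,\dots,y_s)$, with linearly independent differentials at $w_0$ and $|\xi(w_0)|<\rho_f$, such that
$$|g|\asymp|f(\xi)|+|y|\quad\text{near }w_0.$$
The type is *centered* if $\xi(w_0)=0$ and $y(w_0)=0$. At a boundary point of $W$, neighborhoods are taken in the affine hull of $W$.

### 2.3 Basic Properties of Stochastic Complexity

(Proposition. 1) Let $y$ vanish at $w_0$ and have independent differentials there. If analytic maps $g,g'$ satisfy $|g|\asymp|g'|$ on $\{y=0\}$ near $w_0$, then $|y|+|g|\asymp|y|+|g'|$ near $w_0$.

Indeed, projecting a point to $\{y=0\}$ changes $g$ and $g'$ by $O(|y|)$.

(Proposition. 2) If $g$ has type $(f,s)$ at each of its zeros in a compact set, then the volume of $\{|g|\le\epsilon\}$ in that set is $\lesssim\epsilon^sV_f(\epsilon)$. If $g$ has centered type $(f,s)$ at $w_0$, then the volume in any neighborhood of $w_0$ is $\gtrsim\epsilon^sV_f(\epsilon)$.

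To see this, complete $(\xi,y)$ to local coordinates, and cover the zeros by finitely many such charts.

(Proposition. 3) Let $c$ and $r$ be polynomial maps on $W$, where $r$ takes values in $\mathbb R^D$. Let $O\subset\mathbb R^D$ be open and $\psi(\epsilon)=\epsilon^a(\log\frac1\epsilon)^b$. If
$$\operatorname{vol}\{w:|c(w)|\le\epsilon,\ r(w)\in O\}\lesssim\psi(\epsilon),$$
then, for almost every $r^*\in O$,
$$\operatorname{vol}\{w:|(c(w),r(w)-r^*)|\le\epsilon\}\lesssim\epsilon^D\psi(\epsilon).$$

Consider the ratio of the two sides of the last inequality. By Fubini's theorem, its integral over $r^*$ in any compact subset of $O$ stays bounded as $\epsilon\to0$. By Fatou's lemma, its lower limit is finite for almost every $r^*$. For fixed $r^*$, the ratio is eventually zero or comparable to a power of $\epsilon$ times a power of $\log(1/\epsilon)$. A finite lower limit therefore makes it bounded. This averaging is in the spirit of Rissanen's lower bound for almost all parameters [13].

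## 3 Main Results

### 3.1 Bayesian Networks

A Bayesian network is a directed acyclic graph whose nodes have finitely many states and are either observable or hidden. Its parameter $w$ consists of all conditional probability tables, and $p(x|w)$ is the marginal distribution of the observable nodes. A parameter is *interior* if all table entries are positive. A *subnetwork* is obtained by deleting edges. Its parameters are regarded as parameters of the larger network whose tables ignore the deleted parents.

The network of [2] has independent hidden nodes $h_1,\dots,h_K$ with $T_1,\dots,T_K$ states. Each of them is a parent of all the observable nodes $x_1,\dots,x_N$, which have $Y_1,\dots,Y_N$ states. Thus
$$p(x|w)=\sum_{i=(i_1,\dots,i_K)}\pi_i\prod_{j=1}^Nb_{ij}(x_j),\qquad\pi_i=a_{1i_1}\cdots a_{Ki_K}.\tag{3}$$

### 3.2 Main Results

Let $f$ be a nonzero polynomial map with $f(0)=0$.

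**Theorem 1** *There is a number $T_0$, depending on $f$, with the following property. Let $K\ge1$, $N\ge3$ and $T_1\cdots T_K\ge T_0$. Then there are $Y_1,\dots,Y_N$, an interior parameter $w^*$ of the network (3), and an integer $s\ge0$ such that, for $q=p(\cdot|w^*)$, the map $p-q$ has centered type $(f,s)$ at $w^*$ and*
$$F(n)=\left(\lambda_f+\frac s2\right)\log n-(m_f-1)\log\log n+O(1).$$

(Remark. 1) This $q$ cannot be realized with fewer than $T_1\cdots T_K$ joint hidden states. So arbitrary singularities occur even when the learner has no redundant state, in which case the bound of [2] is $d/2$.

The true distribution in Theorem 1 is chosen to suit $f$. In the next theorem it is generic. Subscripts $0$ and $1$ refer to the networks $G_0$ and $G_1$.

**Theorem 2** *Suppose that $f$ has integer coefficients. There are a network $G_1$ whose nodes are all binary, a subnetwork $G_0$, integers $D,s\ge0$, and a nonempty open set $U\subset W_0$ such that, for almost every $w^*\in U$ and $q=p_0(\cdot|w^*)$,*
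$$F_0(n)=\frac D2\log n+O(1),$$
$$F_1(n)-F_0(n)=\left(\lambda_f+\frac s2\right)\log n-(m_f-1)\log\log n+O(1).$$
*Moreover, $p_1-q$ has centered type $(f,s+D)$ at an interior parameter of $G_1$.*

**Corollary 1** *In both theorems, $\lambda$ can be any rational number modulo $1/2$, and at the same time $m$ can be any positive integer.*

**Corollary 2** *There are binary networks $G_0\subset G_1$ for which $\lambda_1$, as a function of the true parameter in $W_0$, is not constant almost everywhere.*

For nested networks, let $\Lambda(G_0,G_1)$ be the essential infimum of $\lambda_1-\lambda_0$ over $W_0$. It is the least generic penalty for the extra edges.

**Corollary 3** *Fix $C\ge1$. Given the graphs of two nested binary networks, finding a number between $\Lambda$ and $C\Lambda$ is at least as hard as deciding whether a system of quadratic equations with integer coefficients has a real solution. In particular, it is NP-hard.*

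## 4 Proof of Main Theorems

### 4.1 Proof of Theorem 1

We may assume that $\deg f\le2$. Otherwise, introduce a variable for each monomial of degree between $2$ and $\deg f$, add an equation expressing it as a product of two earlier variables, and rewrite $f$ linearly in the variables. By Proposition 1, the new system has centered type $(f,s_0)$ at the origin for some $s_0$. Hence the theorem for the new system implies the theorem for $f$.

We first place the singularity on an intersection of quadrics with enough smooth points. Let $\mathcal P$ be the space of polynomials of degree at most two on $\mathbb R^\nu$. For a subspace $I\subset\mathcal P$, let $g$ be the map whose components are a basis of $I$, and put $\mathcal X=g^{-1}(0)$.

**Lemma 1** *For every sufficiently large $T$, there are $\nu$, a subspace $I\subset\mathcal P$ of codimension $T$, and distinct points $v_1,\dots,v_T\in\mathcal X$ with the following properties.*

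*(a) An element of $\mathcal P$ that vanishes at $v_1,\dots,v_T$ belongs to $I$.*

*(b) The map $g$ has centered type $(f,\nu-\ell)$ at $v_1$.*

*(c) Near each of $v_2,\dots,v_T$, the set $\mathcal X$ is an analytic manifold and $|g|\asymp\operatorname{dist}(\cdot,\mathcal X)$.*

*(d) An element of $\mathcal P$ whose restriction to $\mathcal X$ is stationary at $v_2,\dots,v_T$ belongs to $\mathbb R+I$.*

(Proof of Lemma 1)

We construct one example and then enlarge $T$. Put $Z=\{1,2,4,-3,-5,-6\}$. Take coordinates $v=(\xi,\zeta)$, where $\zeta$ consists of $z_\alpha$ for $\alpha\in Z$, and $z'_{\beta j}$ for $\beta\in\{1,2,4\}$ and $1\le j\le k$. Let $\mathcal Y$ be the connected manifold
$$z_\alpha=\tau^\alpha,\qquad z'_{\beta j}=\tau^{-\beta}f_j(\xi)\qquad(\xi\in\mathbb R^\ell,\ \tau>0).$$
Let $I$ consist of all elements of $\mathcal P$ vanishing on $\mathcal Y$, and let $T$ be its codimension. Then $I$ contains the relations
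$$\begin{gathered}z_2=z_1^2,\quad z_4=z_2^2,\quad z_1=z_4z_{-3},\quad z_{-3}=z_2z_{-5},\quad z_{-5}=z_1z_{-6},\quad z_{-6}=z_{-3}^2,\\ z'_{1j}=z_1z'_{2j},\quad z'_{2j}=z_2z'_{4j},\quad z'_{4j}=z_{-3}z'_{1j},\end{gathered}\tag{4}$$
and
$$f_j(\xi)=z_\beta z'_{\beta j}.\tag{5}$$

The relations (4) express each coordinate of $\zeta$ as a product of two such coordinates. Hence $|\zeta|\lesssim|g|$ near the origin, and (5) gives $|f(\xi)|\lesssim|g|$.

Conversely, substitute the parametrization of $\mathcal Y$ into any $\gamma\in I$, and take the coefficient of $\tau^0$. No two elements of $Z$ add up to zero. So the only monomials involving $\zeta$ that contribute are the $z_\beta z'_{\beta j}$. It follows that $\gamma(\xi,0)$ is a linear combination of the $f_j$. Thus $|g|\asymp|f(\xi)|+|\zeta|$ near the origin, which is (b) for $v_1=0$.

Where $z_1>0$, the first five relations in (4) and the relations (5) can be solved successively for $z_2,z_4,z_{-3},z_{-5},z_{-6},z'_{\beta j}$. They define $\mathcal Y$ and have independent differentials. Hence (c) holds at every point of $\mathcal Y$.

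Choose $v_2,v_3,\dots\in\mathcal Y$ in turn, keeping track of two spaces. The first consists of the polynomials vanishing at the points chosen so far, modulo $I$. The second consists of those stationary on $\mathcal Y$ at the chosen points other than $v_1$, modulo $\mathbb R+I$. When only $v_1$ has been chosen, both have dimension $T-1$. A nonzero element of the first is nonzero on a dense open subset of $\mathcal Y$, and a nonzero element of the second is nonstationary on such a subset. So the next point can be chosen to lower the dimension of each space that is not yet zero. After $T-1$ steps, (a) and (d) hold.

To enlarge $T$, pick $v^\circ\in\mathcal X$ different from all the $v_i$. Introduce variables $t\in\mathbb R^j$, with $j=1$ or $2$, and add to $I$ all products of a coordinate of $t$ with a coordinate of $v-v^\circ$. Modulo the enlarged space, a quadratic polynomial is uniquely the sum of a class in the old $\mathcal P/I$ and a quadratic polynomial in $t$ without constant term. The codimension therefore increases by $2$ or $5$.

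Keep the points $(v_i,0)$. Add $2$ or $5$ points $(v^\circ,t^{(i)})$ such that no nonzero quadratic polynomial vanishes at $0$ and at all $t^{(i)}$. Near an old point, the new relations have norm comparable to $|t|$. Near a new point, their norm is comparable to $|v-v^\circ|$. This preserves (b) and (c). The decomposition above gives (a). It also gives (d), because the $t^{(i)}$ affinely span $\mathbb R^j$. Repeating this step reaches every large $T$. (End of Proof)

Now let $N=3$ and $T=T_1\cdots T_K$, and number the joint hidden states $i=1,\dots,T$. Take $Y_1=Y_2=\nu+1$ and $Y_3=T$. Choose a simplex $\Delta\subset\mathbb R^\nu$ with all $v_i$ in its interior. Barycentric coordinates identify the distributions $b_{i1},b_{i2}$ with points $v'_i,v''_i\in\Delta$. Put
$$B_i=\binom1{v'_i}\binom1{v''_i}^{\!\top},\qquad C_{il}=\pi_i\,b_{i3}(l),\qquad M_l=\sum_iC_{il}B_i.$$
The distribution $p(\cdot|w)$ and the list $(M_1,\dots,M_T)$ are related by an invertible linear map.

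Define $w^*$ by making all hidden nodes uniform and setting
$$v'_i=v''_i=v_i,\qquad b_{i3}(l)=(1-\delta)\mathbf 1\{l=i\}+\delta/T,$$
where $0<\delta<1$. A star denotes a value at $w^*$.

The space of symmetric matrices is dual to $\mathcal P$, with $\binom1v\binom1v^{\!\top}$ acting as evaluation at $v$. Let $L$ be the annihilator of $I$. By (a), the $B_i^*$ form a basis of $L$. So do the $M_l^*$, since $C^*$ is invertible. This also proves the first assertion of Remark 1.

**Lemma 2** *Let $\eta>0$. If $\delta$ is small enough, then at every true parameter $C$ is invertible and, after renumbering the states, $v'_i=v''_i\in\mathcal X$ and $|v'_i-v_i|<\eta$ for all $i$.*

(Proof of Lemma 2)

The span of the $T$ matrices $B_i$ contains every $M_l^*$. Hence the $B_i$ form a basis of $L$, and $C$ is invertible. Membership in $L$ gives $v'_i=v''_i\in\mathcal X$. Applying $M_l=M_l^*$ to the polynomials $1$ and $|v-v_l|^2$, we get
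$$\sum_iC_{il}=\frac1T,\qquad\sum_iC_{il}|v'_i-v_l|^2\le\frac\delta T(\operatorname{diam}\Delta)^2.$$
Since $C_{il}\ge0$, some $v'_i$ lies within $\sqrt\delta\operatorname{diam}\Delta$ of $v_l$. For small $\delta$, different $l$ require different $i$. (End of Proof)

**Lemma 3** *For small $\delta$, there is an $s$ such that $p-q$ has type $(f,s)$ at every true parameter, and centered type $(f,s)$ at $w^*$.*

(Proof of Lemma 3)

Choose a linear projection $P$ of all matrices onto $L$ that preserves the upper left entry. This is possible because that entry does not vanish identically on $L$. When $v'_i,v''_i$ are near $v_i$ for all $i$, the $PB_i$ form a basis of $L$. Define the analytic matrix function $\hat C(v',v'')$ by $M_l^*=\sum_i\hat C_{il}PB_i$. Its entries add up to one, and
$$M_l-M_l^*=\sum_i(C-\hat C)_{il}PB_i+\sum_iC_{il}(B_i-PB_i).$$
The two sums lie in complementary subspaces. By Lemma 2, near each true parameter we obtain
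$$|p-q|\asymp|C-\hat C|+\sum_i|B_i-PB_i|\asymp|C-\hat C|+\sum_i\bigl(|v'_i-v''_i|+|g(v'_i)|\bigr).\tag{6}$$

Consider first the space of all $(C,v',v'')$ with $\sum C_{il}=1$. We use the following local coordinates on it:

- $T^2-1$ entries of $C-\hat C$, and the differences $v'_i-v''_i$;
- the coordinates of $v'_1$ given by (b);
- for $i\ge2$, coordinates of $v'_i$ that define $\mathcal X$, and complementary coordinates $t_i$ along $\mathcal X$.

By (b) and (c), the right side of (6) is comparable to $|f(\xi)|+|y|$, where $(\xi,y)$ are all the coordinates other than $t=(t_2,\dots,t_T)$.

The weights $\pi_i=\sum_lC_{il}$ are positive, because $C$ is invertible and nonnegative. The parameter space of the network is therefore locally the submanifold on which $\pi$ is a product distribution. It remains to show that $(\xi,y)$ have independent differentials on this submanifold. It suffices that $\partial\pi/\partial t$ have rank $T-1$, since any variation of $(\xi,y)$ can then be combined with a variation of $t$ that keeps $\pi$ fixed.

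We have $\partial\pi/\partial t=\partial\hat\pi/\partial t$, where $\hat\pi_i=\sum_l\hat C_{il}$ is determined by
$$\sum_i\hat\pi_iPB_i=\frac1T\sum_iB_i^*.$$
This equation does not involve $\delta$. Differentiating it in $t$ at $v'_i=v''_i=v_i$ gives
$$\sum_id\hat\pi_i\,B_i^*=-\frac1T\sum_{i\ge2}dB_i.$$
As functionals on $\mathcal P$, the right sides span the derivatives along $\mathcal X$ at $v_2,\dots,v_T$. By (d), this span has dimension $T-1$. The rank is thus $T-1$ at this point, and hence in a neighborhood of it. Choose $\eta$ accordingly, and then choose $\delta$ by Lemma 2. At $w^*$, both $\xi$ and $y$ vanish. (End of Proof)

For $N>3$, add binary nodes with $b^*_{ij}(1)=1/2$ for all $i$ and all $j>3$. Put $\beta_{ij}=b_{ij}(1)-1/2$. The table $p(x_1,x_2,x_j=1)-p(x_1,x_2)/2$ vanishes for $q$ and corresponds to $\sum_i\pi_i\beta_{ij}B_i$. Near a true parameter, the $B_i$ are independent and the $\pi_i$ are positive. Hence $|p-q|$ is comparable to (6) plus $|\beta|$, and Lemma 3 holds with a larger $s$.

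Since $w^*$ is interior, Proposition 2 gives $V(\epsilon)\asymp\epsilon^sV_f(\epsilon)$. Theorem 1 follows from (1) and (2). (End of Proof)

### 4.2 Proof of Theorem 2

The network has three parts. A hidden core can encode the equations $f=0$. Pairs of observable nodes reward the core for satisfying them. Further hidden nodes prevent the data from constraining the core in any other way.

The first lemma is a form of von Staudt's classical construction, which also underlies [8, 9, 12]. Let $\mathcal V$ be a finite set, and let $\mathcal E_0,\mathcal E_1$ be sets of two-element subsets of $\mathcal V$. A *configuration* consists of an inner product on $\mathbb R^3$ and vectors $u=(u_v)_{v\in\mathcal V}$. Put
$$\kappa=\bigl(\langle u_v,u_{v'}\rangle\bigr)_{\{v,v'\}\in\mathcal E_0}.$$
A configuration is a *solution* if $\kappa=0$ and $\langle u_v,u_{v'}\rangle\ne0$ for all pairs in $\mathcal E_1$.

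**Lemma 4** *For every polynomial map $f$ with integer coefficients, there are $\mathcal V,\mathcal E_0,\mathcal E_1$ and $s$ with the following properties. Near every solution, there are analytic functions $\xi\in\mathbb R^\ell$ and $y\in\mathbb R^s$, whose differentials with respect to $u$ are independent, such that $|\kappa|\asymp|f(\xi)|+|y|$. For every inner product and every real zero $\xi^*$ of $f$, there are solutions with $\xi=\xi^*$ and arbitrarily short vectors. For quadratic $f$, the construction takes polynomial time.*

(Proof of Lemma 4)

Start with three vectors $e_1,e_2,e_3$, required to be mutually orthogonal, and a vector $o$, required to be orthogonal to none of them. Then
$$\langle u,u'\rangle=\sum_{i=1}^3\frac{\langle u,e_i\rangle}{\langle o,e_i\rangle}\cdot\frac{\langle u',e_i\rangle\langle o,e_i\rangle}{\langle e_i,e_i\rangle}.$$
Read the first factors as homogeneous coordinates of a point $u$, and the second factors as those of a line $u'$. Orthogonality becomes incidence. In the affine chart $(X:Y:1)$, the points $e_1,e_2$ are the horizontal and vertical directions, $e_3=(0,0)$, and $o=(1,1)$. As lines, $e_2$ is the horizontal axis and $e_3$ is the line at infinity.

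For each variable, add a vector required to be orthogonal to $e_2$ but not to $e_3$. It is a point $(\xi_j,0)$, where $\xi_j$ is defined as the ratio of its first and third point coordinates.

The join of two distinct points, or the intersection of two distinct lines, is constructed by adding a vector required to be orthogonal to both. To keep it nonzero, we add an auxiliary vector required not to be orthogonal to it.

Represent a number $\alpha$ by the point $(\alpha,0)$. Using horizontal lines, vertical lines and the diagonal, we can pass from $\alpha$ and $\beta$ to the point $(\alpha,\beta)$, and back. To compute $\alpha\beta+\gamma$:

1. Join $(0,0)$ to $(1,\alpha)$, and intersect with the line at infinity.
2. Join the resulting point to $(0,\gamma)$. This gives the line $Y=\alpha X+\gamma$.
3. Intersect this line with the vertical line $X=\beta$.

For all real inputs, every step involves two distinct points or two distinct lines. Starting from $0$, $1$ and the $\xi_j$, we can thus construct any polynomial with nonnegative integer coefficients, building the coefficients from their binary digits. Write $f_j=f_j^+-f_j^-$ with two such polynomials. As final conditions, require the point $(f_j^+,0)$ to lie on the line $X=f_j^-$.

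Let $y$ consist of the entries of $\kappa$ other than these final ones, and order the vectors as they were introduced. Each vector brings at most two entries of $y$, which are its inner products with linearly independent earlier vectors. The vector of a variable brings one entry and $\xi_j$, and their differentials with respect to that vector are independent. So the Jacobian of $(\xi,y)$ is block triangular and has full rank. On $\{y=0\}$, the final entries of $\kappa$ are the $f_j(\xi)$ times nonvanishing continuous functions. Proposition 1 gives the estimate.

Carrying out the construction from $\xi^*$ gives a solution, and its vectors may be rescaled. (End of Proof)

Choose an integer $J>1/\rho_f$, and apply Lemma 4 to
$$(\xi,\xi_0)\mapsto\bigl(f(\xi),\ \xi_0^2(1-J^2|\xi|^2)-1\bigr).$$
At each real zero of this map we have $|\xi|<\rho_f$, and the last component has a nonzero derivative in $\xi_0$. We count that component as one more coordinate of $y$. Then $\kappa$ has type $(f,s)$ at every solution, for a fixed $s$. The type is centered when $(\xi,\xi_0)=(0,1)$.

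Fix an integer $R>2(s+\ell)$. The network $G_1$ has the following nodes, all with values $\pm1$.

- **Core.** There are two hidden roots $h=(h_1,h_2)$, and a hidden child $z_v$ of both for each $v\in\mathcal V$.
- **Couples.** A couple attached to $\{v,v'\}$ consists of two observable nodes, one a child of $z_v$ and the other a child of $z_{v'}$. We attach one *monitor* couple to each pair in $\mathcal E_1$, and $R$ *test* couples to each pair in $\mathcal E_0$. These are all the observable nodes $x_1,\dots,x_N$.
- **Masks.** For each unordered pair $\{i,j\}$ of observable nodes that is not a couple, there are $N$ hidden roots $\omega_{ij1},\dots,\omega_{ijN}$ whose only children are $x_i$ and $x_j$.

The subnetwork $G_0$ is obtained by deleting the edges from the core to the test couples.

The core parameter $\theta$ consists of the distributions of $h_1,h_2$ and the functions $u_v(h)=E[z_v|h]$. Functions of $h$ modulo constants form a three-dimensional space, on which covariance is a positive semidefinite form $\langle\cdot,\cdot\rangle$. For $v\ne v'$, we have $\operatorname{cov}(z_v,z_{v'})=\langle u_v,u_{v'}\rangle$. In this way $\kappa$ becomes a function of $\theta$.

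A distribution of $x$ is described by its means and its central moments
$$\sigma_A=E\prod_{i\in A}(x_i-Ex_i),\qquad|A|\ge2.$$
This change of coordinates is polynomial and has a polynomial inverse. Let $c$ list the covariances of the test couples, and let $r\in\mathbb R^D$ list all the other coordinates. We have $c=0$ on $W_0$. Hence, for $w^*\in W_0$ and $r^*=r(w^*)$,
$$|p_1(\cdot|w)-q|\asymp|c(w)|+|r(w)-r^*|.\tag{7}$$

**Lemma 5** *For a couple $\{i,j\}$ attached to $\{v,v'\}$,*
$$\sigma_{\{i,j\}}=\beta_i\beta_j\langle u_v,u_{v'}\rangle,\tag{8}$$
*where $\beta_i\in[-1,1]$ is the slope of $E[x_i|z_v]$, and $\beta_j$ is that of $E[x_j|z_{v'}]$. When the tables of all hidden nodes are fixed, the tables of the observable nodes of $G_1$ with $|c|\le\epsilon$ have volume*
$$\lesssim\min\bigl\{1,(\epsilon/|\kappa|)^{R/2}\bigr\},\tag{9}$$
*uniformly in the fixed tables.*

(Proof of Lemma 5)

The masks are independent roots, and the two members of a couple share none of them. So $x_i$ and $x_j$ are conditionally independent given the core, which gives (8).

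Parametrize the table of $x_i$ by its conditional means $b_i(z,\omega)\in[-1,1]$, where $\omega$ lists its masks. Then
$$\beta_i=\frac12\sum_\omega P(\omega)\bigl(b_i(1,\omega)-b_i(-1,\omega)\bigr).$$
Some $\omega$ has $P(\omega)\ge2^{-N^2}$. Thus, under the uniform measure on these tables, the $\beta_i$ are independent and have uniformly bounded densities. In particular, the event $|\beta_i\beta_j|\le t$ has probability $\lesssim\sqrt t$. Applying this to the $R$ couples attached to the largest entry of $\kappa$ in absolute value gives (9). (End of Proof)

The next lemma says that the masks can adjust all the remaining coordinates. It is related to Evans's theorem on the dimension of marginal models [14]. We give a direct proof.

**Lemma 6** *Let $\theta$ be an interior core parameter with $\langle u_v,u_{v'}\rangle\ne0$ on $\mathcal E_1$. There is an interior parameter of $G_0$ with core $\theta$ at which all monitor covariances are nonzero and the derivative of $r$ with respect to the tables of the observable nodes has rank $D$.*

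(Proof of Lemma 6)

Make all masks uniform. Call $A\subset\{1,\dots,N\}$ *admissible* if $|A|\ge2$ and $A$ is not a couple. Write $i\sim j$ if $i\ne j$ and $\{i,j\}$ is not a couple. Every admissible set is connected under $\sim$. For admissible $A$ and $i\in A$, put
$$\chi_{iA}=\prod_{j\in A,\ j\sim i}\ \prod_{l\in A}\omega_{ijl}.$$
Let $z_{v(i)}$ be the core parent of $x_i$ in $G_1$, and consider the tables
$$E[x_i\mid\text{parents}]=\mu_i+\beta_i(z_{v(i)}-Ez_{v(i)})+\sum_{\text{admissible }A\ni i}t_{iA}\chi_{iA}.$$
Take $\beta_i=0$ for the test nodes, and take all the other coefficients small and nonzero. This is an interior parameter of $G_0$, and $Ex_i=\mu_i$.

Expand the product defining $\sigma_B$, after conditioning on the hidden nodes. Suppose that a term with nonzero expectation contains $t_{iA}\chi_{iA}$. Each mask must occur in it an even number of times. For $j\in A$ with $j\sim i$, the only factor that can cancel $\prod_{l\in A}\omega_{ijl}$ is $\chi_{jA}$. By connectedness, $A\subset B$ and the term contains $t_{jA}$ for all $j\in A$. Therefore, for admissible $B$,
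$$\sigma_B=\prod_{i\in B}t_{iB}+\bigl(\text{a polynomial in }\beta\text{ and the }t_{iA}\text{ with }A\subsetneq B\bigr).$$
The monitor covariances are given by (8) and are nonzero. Differentiate $r$ with respect to all the $\mu_i$, one $\beta_i$ for each monitor couple, and one $t_{iB}$ for each admissible $B$, in order of increasing $|B|$. The resulting matrix is triangular with a nonzero diagonal. (End of Proof)

We now prove Theorem 2 in three steps.

*The smaller network.* By Lemma 4, there is an interior core parameter $\theta^\circ$ that is a solution at which $\kappa$ has centered type $(f,s)$. Let $w^\circ\in W_0$ be the parameter given by Lemma 6.

The polynomial map $r$ on $W_0$ is a submersion at $w^\circ$, and hence almost everywhere. So inverse images of null sets are null. At an interior point where $r$ is a submersion, $V_0(\epsilon)\gtrsim\epsilon^D$. Proposition 3 with $\psi=1$ gives the opposite bound almost everywhere. Thus
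$$(\lambda_0,m_0)=(D/2,1)\quad\text{for almost every }w^*\in W_0.\tag{10}$$

*Lower bound on $V_1$.* Perturb the tables of the test nodes slightly, to obtain an interior point $w'\in W_1$ with core $\theta^\circ$ and all $\beta_i\ne0$. The map $(\theta,r)$ is a submersion at $w'$, and $|c|\asymp|\kappa|$ near $w'$ by (8).

Let $O$ be a small ball about $r(w')$, on which the monitor covariances are at least some $\delta_0>0$ in absolute value. Let $U$ be the set of interior points of $W_0$ with $r\in O$. It is open, and it is nonempty if $w'$ is close enough to $w^\circ$.

For each $r^*\in O$, there is a point near $w'$ with $(\theta,r)=(\theta^\circ,r^*)$. By (7), $p_1-q$ has centered type $(f,s+D)$ there. Proposition 2 gives
$$V_1(\epsilon)\gtrsim\epsilon^{D+s}V_f(\epsilon).\tag{11}$$

*Upper bound on $V_1$.* Let $w$ be any point of $W_1$ with $r(w)\in O$. By (8), its core lies in the compact set
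$$\mathcal C(\delta_0)=\{\theta:|\langle u_v,u_{v'}\rangle|\ge\delta_0\text{ for all }\{v,v'\}\in\mathcal E_1\}.$$
At a zero of $\kappa$ in this set, $e_1,e_2,e_3$ are mutually orthogonal, and they have positive norms by the Cauchy–Schwarz inequality. The form is then positive definite, so this zero is a solution. By Proposition 2,
$$\operatorname{vol}\{\theta\in\mathcal C(\delta_0):|\kappa|\le t\}\lesssim t^sV_f(t)\qquad(t\le1/2).$$
Integrate (9) over $\{|\kappa|\le\epsilon\}$ and over the shells $2^j\epsilon<|\kappa|\le2^{j+1}\epsilon$. Since $R/2>s+\ell\ge s+2\lambda_f$, we obtain
$$\operatorname{vol}\{w\in W_1:|c|\le\epsilon,\ r\in O\}\lesssim\epsilon^sV_f(\epsilon)\sum_{j\ge0}2^{j(s+2\lambda_f-R/2)}\lesssim\epsilon^sV_f(\epsilon).$$
By (7) and Proposition 3, the reverse of (11) holds for almost every $r^*\in O$, and hence for almost every $w^*\in U$. Together with (1), (2) and (10), this proves Theorem 2. (End of Proof)

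### 4.3 Proof of the Corollaries

(Proof of Corollary 1)

For positive integers $a,b,m$, the map $f=(\xi_1^b,\dots,\xi_a^b,\ \xi_{a+1}\cdots\xi_{a+m})$ has $\lambda_f=a/(2b)+1/2$ and $m_f=m$. (End of Proof)

The other two corollaries use one observation. Suppose that $\kappa$ has no zero in $\mathcal C(\delta_0)$. Then $|\kappa|$ is bounded below on this set. By (9), Proposition 3 and (10),
$$\lambda_1-\lambda_0\ge R/4\tag{12}$$
for almost every $w^*\in W_0$ whose monitor covariances all exceed $\delta_0$ in absolute value.

(Proof of Corollary 2)

Take the networks of Theorem 2 and $\delta_0=0.9$. All vectors $u_v$ have norm at most one. If $e_1$ and $e_2$ were orthogonal at a point of $\mathcal C(0.9)$, Bessel's inequality would give $\langle o,o\rangle\ge2(0.9)^2>1$. So $\kappa$ has no zero there.

All monitor covariances exceed $0.9$ on a nonempty open subset of $W_0$. Indeed, it suffices to make $h_1$ uniform and to let every $z_v$ and every monitor node be a nearly exact copy of it. Almost everywhere on this subset, (12) holds. Almost everywhere on $U$, we have $\lambda_1-\lambda_0=\lambda_f+s/2<R/4$. In both cases $\lambda_0=D/2$. (End of Proof)

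(Proof of Corollary 3)

Given a quadratic system $f$ in $\ell$ variables, apply Lemma 4 to $f$ itself, and build the networks with the least integer $R>2C(s+\ell)$. The two graphs are obtained in polynomial time.

If $f$ has no real zero, then $\kappa$ has no zero in any $\mathcal C(\delta_0)$. The monitor covariances are nonzero almost everywhere on $W_0$, so (12) gives $\Lambda\ge R/4$.

If $f(\xi^*)=0$, then $|\kappa|\lesssim|\xi-\xi^*|+|y|$ near a corresponding interior solution. The argument for (11) gives $V_1(\epsilon)\gtrsim\epsilon^{D+s+\ell}$ on a nonempty open subset of $W_0$. Hence $C\Lambda\le C(s+\ell)/2<R/4$.

The identity (10) holds in both cases, because Lemma 6 does not require a solution. Comparing the approximation with $R/4$ therefore decides whether $f$ has a real zero. (End of Proof)

## 5 Discussion & Conclusion

A determination of the stochastic complexity of the networks (3) for all true distributions would yield, modulo $1/2$, the real log canonical threshold of every polynomial system, together with its multiplicity. The short list of cases found for two classes in [3] thus gives way to arbitrary singularities as the number of hidden states grows.

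One might hope to avoid this by ignoring exceptional true distributions, as the criterion of [6] does. Theorem 2 shows that this fails for general networks. There the true parameter is generic and need not solve $f=0$. The larger network can reproduce the same distribution with a core that does solve $f=0$, and such a core leaves the tables on the extra edges free. This gain in prior volume is why the singularity of $f$ determines the marginal likelihood. By Corollary 2, the single generic value used in [6] need not exist. By Corollary 3, unless $\mathrm P=\mathrm{NP}$, no efficient rule applied to the graphs approximates the least generic penalty within a constant factor.

The results have limits. The shift $s/2$ depends on $f$, the networks are large, and the prior is assumed to be bounded above and below. Theorem 2 uses hidden nodes with hidden parents, and we do not know whether it remains true when all hidden nodes are roots. Nothing here excludes exact formulas for particular families at generic true distributions. Such formulas, and general bounds such as that of [2], remain the realistic basis for improving BIC.
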